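\documentclass[11pt]{article}
\usepackage{fullpage,times,amsthm,amsmath,amssymb,enumitem,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Lk}{\mathcal{L}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\inner}[1]{\langle#1\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\arccosh}{arccosh}
\DeclareMathOperator{\arcsinh}{arcsinh}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\dist}{dist}

\title{The Exact Round Complexity of Distributed\\ Quadratic Optimization under Similarity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

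\begin{abstract}
We study how many communication rounds are needed to minimize an average of quadratic functions with similar Hessians, held by different machines. In the framework of Arjevani and Shamir, and for every even number of machines, we determine the answer up to an additive five rounds in the strongly convex case, and up to a factor $1+o(1)$ in the convex case. The answer depends on the number of machines, so the usual two-function construction is not the hardest one. It is attained by the DANE method with Chebyshev step sizes. For two machines, or when similarity is measured from the average Hessian, the same count holds for arbitrary protocols with subquadratic communication, including quantum protocols with shared entanglement.
\end{abstract}

\section{Introduction}

Suppose that $m$ machines hold one convex quadratic function each, and cooperate to solve
\begin{equation}\label{eq:problem}
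\min_{w\in\R^d}F(w),\qquad F(w)=\frac1m\sum_{i=1}^mF_i(w),\qquad F_i(w)=\frac12w^\top H_iw-b_i^\top w .
\end{equation}
The standard example is ridge regression with the data spread over the machines. If the machines hold similar data, then their Hessians are close, and each machine has a good model of the whole objective. The question is how many rounds of communication this can save.

Arjevani and Shamir \cite{AS} proved the basic lower bound. Let the $F_i$ be $1$-smooth and $\lambda$-strongly convex, let $\norm{H_i-H_j}\le\delta<1$ for all $i,j$, and let $w^*$ minimize $F$. For even $m$, their Theorem 1 says that any algorithm in a broad linear-span class needs
\begin{equation}\label{eq:AS}
\frac14\left(\sqrt{1+\delta\Big(\frac1\lambda-1\Big)}-1\right)\log\frac{\lambda\norm{w^*}^2}{4\epsilon}-\frac12
\qquad\text{or}\qquad
\sqrt{\frac{3\delta}{32\epsilon}}\,\norm{w^*}-2
\end{equation}
rounds to reach error $\epsilon$, for $\lambda>0$ and $\lambda=0$ respectively. These orders of magnitude are attainable when $\delta\ge\lambda$ \cite{Kovalev}. This leaves the optimal rate of convergence undetermined. It also does not tell us whether many machines are harder to coordinate than two.

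We answer both questions. The relevant parameter turns out to be
\begin{equation}\label{eq:Delta}
\Delta_m=\min\left\{1-\lambda,\ \delta\sqrt{2-\frac2m}\right\}.
\end{equation}
The second term is familiar from Jung's theorem \cite{Jung}: it is the diameter of the ball circumscribing a regular simplex with $m$ vertices and side $\delta$. Our results are as follows.
\begin{itemize}[leftmargin=*]
\item For the class of algorithms in \cite{AS} and every even $m$, we prove lower bounds and matching upper bounds.
\begin{itemize}[leftmargin=*]
\item If $\lambda>0$, the number of rounds needed to reduce the initial error by a factor $\epsilon$ lies between $\tau-\frac52$ and $\tau+2$, where
\[
\tau=\frac{\arccosh(1/\sqrt\epsilon)}{\arccosh(1+2\lambda/\Delta_m)} .
\]
This holds for all $\lambda\in(0,1)$, $\delta>0$ and $\epsilon\in(0,1)$.
\item If $\lambda=0$, the number of rounds needed to reach error $\epsilon$ is $(1+o(1))\sqrt{\Delta_m/(8\epsilon)}\,\norm{w^*}$.
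\end{itemize}
In both cases the leading coefficient is strictly larger than in (\ref{eq:AS}), and it is best possible.
\item For two machines, the same counts hold for arbitrary protocols that send $o(d^2)$ bits or qubits. They also hold for every even $m$, with $\min\{1-\lambda,2\sigma\}$ in place of $\Delta_m$, when similarity means that each $H_i$ is within $\sigma$ of the average Hessian. For pairwise similarity and $m\ge4$, our bounds on arbitrary protocols leave a gap of a factor at most $2^{1/4}$.
\end{itemize}

\subsection*{Related Work}

DANE \cite{DANE} preconditions the gradient by the average of the inverse local Hessians. Its original analysis gives $O((\delta/\lambda)^2\log(1/\epsilon))$ rounds for $\delta\ge\lambda$. The accelerated dependence $\sqrt{\delta/\lambda}$ was obtained by DiSCO \cite{DISCO} and by later methods \cite{YuanLi,SPAG}, which precondition with the function of a single machine. Kovalev et al.\ \cite{Kovalev} match (\ref{eq:AS}) up to a constant factor, even for non-quadratic functions. Lower bounds of the same type are known for networks \cite{Scaman} and for client sampling \cite{Lin}. These works do not identify the optimal constant. Exact bounds are known for first-order methods on one machine \cite{Nemirovsky,DroriTaylor}. Without similarity, FedSplit \cite{FedSplit} contracts at the rate given by $\Delta_m=1-\lambda$, also for non-quadratic functions.

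Our hard instance is assembled from copies of the two-machine chain of \cite{AS}, which is a split version of the classical chain in \cite{Nesterov}. The way the copies are coupled is new. Our upper bound uses a strengthened Cauchy--Schwarz inequality, a standard device in multilevel preconditioning \cite{EV}. The new point is the sharp constant in terms of the variance of the Hessians.

Bit complexity without structural assumptions is studied in \cite{VWW,KA,Ghadiri}, and quantum protocols for regression in \cite{MS}. These papers do not determine the number of rounds as a function of $\delta/\lambda$. Our argument for arbitrary protocols is a continuous form of pointer chasing \cite{NW}, and its induction follows the local-transition idea of Jain, Radhakrishnan and Sen \cite{JRS}. The closest statement is by Gilboa et al.\ \cite[Lemma 3]{Gilboa}: estimating an observable after an alternating product of $k$ unitaries in dimension $n$ takes $\Omega(k)$ rounds or $\Omega(n/k^4)$ qubits. We need the exact number of rounds, and a threshold well above $n$, because a single gradient is already longer than that. The main estimate combines a moment argument, in the spirit of \cite{CGLQ}, with a computation related to coset identification \cite{CP}. Representation theory was used for communication lower bounds on products of unitaries in \cite{AGL}.

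\section{Notation and Framework}

We write $\norm\cdot$ for the Euclidean and spectral norms, and $\norm x_A^2=\inner{x,Ax}$. The averages of the $H_i$ and of the $b_i$ are $H$ and $b$. We always assume that $F$ has a minimizer $w^*$, and that $\lambda I\preceq H_i\preceq I$ for some $\lambda\in[0,1)$. The \emph{error} of a point $w$ is $F(w)-F(w^*)=\frac12\norm{w-w^*}_H^2$. Its \emph{relative error} is this quantity divided by $F(0)-F(w^*)$.

As in \cite{AS}, in one round all machines broadcast a message simultaneously. Local computation is free. After the last round, machine $1$ computes the output. Two notions of similarity are in common use.

\begin{definition}
The local functions are \emph{$\delta$-related} if $\norm{H_i-H_j}\le\delta$ for all $i,j$. They are \emph{$\sigma$-centered} if $\norm{H_i-H}\le\sigma$ for all $i$.\footnote{We measure all parameters on the Hessians. Definition 1 of \cite{AS} is written for the matrices $H_i/2$. Under that reading $\delta$ becomes $2\delta$ in our results, which only increases the lower bounds. That definition also bounds the differences of the linear terms. Our hard instances have equal linear terms, and our algorithms need no such bound.}
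\end{definition}

Both notions imply a variance bound
\begin{equation}\label{eq:var}
\frac1m\sum_{i=1}^m(H_i-H)^2\preceq\sigma^2I .
\end{equation}
This is immediate for $\sigma$-centered functions. In general the left side equals $\frac1{2m^2}\sum_{i,j}(H_i-H_j)^2$, so $\delta$-related functions satisfy (\ref{eq:var}) with $2\sigma=\delta\sqrt{2-2/m}$.

For $\lambda>0$, $\Delta>0$ and $\epsilon\in(0,1)$, define
\begin{equation}\label{eq:theta}
\theta=\arccosh\Big(1+\frac{2\lambda}\Delta\Big)=2\arcsinh\sqrt{\frac\lambda\Delta},
\qquad
\tau(\Delta,\epsilon)=\frac{\arccosh(1/\sqrt\epsilon)}\theta .
\end{equation}
Thus $e^{-\theta}$ is the Chebyshev rate for condition number $1+\Delta/\lambda$.

\section{Exact Bounds Using a Structural Assumption}

In this section we work with the algorithms of \cite[Assumption 1]{AS}. For quadratics, that class is the following.

\begin{assumption}\label{as:span}
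Machine $i$ has a set $W_i$, which starts as $\{0\}$. Before and after each round it may successively add finitely many points $w$ satisfying
\[
\gamma w+\nu\nabla F_i(w)\in\operatorname{span}\left\{w',\ \nabla F_i(w'),\ (H_i+D)w',\ (H_i+D)^{-1}w'\right\}.
\]
Here $w'$ ranges over $W_i$, $D$ ranges over diagonal matrices, inverses are included when they exist, and $\gamma,\nu\ge0$ are such that $\gamma I+\nu H_i$ is invertible. A round replaces every $W_i$ by $\bigcup_jW_j$. The output lies in the span of $W_1$.
\end{assumption}

The assumption allows exact local minimization and any number of vectors per message. When $\lambda>0$, invertibility just means $\gamma+\nu>0$. When $\lambda=0$, it prevents a machine from picking an arbitrary vector in the kernel of its Hessian. The proof in \cite{AS} uses this too.

\subsection{Lower Bound}

\begin{theorem}\label{thm:lower}
Let $m$ be even, $\lambda\in[0,1)$, $\delta>0$, $T\ge0$ and $d\ge(T+3)\binom m{m/2}$. Put $\Delta=\Delta_m$. There are $1$-smooth, $\lambda$-strongly convex, $\delta$-related quadratics on $\R^d$, whose average has a unique minimizer $w^*\ne0$, such that the output $\hat w$ of any $T$-round algorithm satisfying Assumption \ref{as:span} obeys
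\begin{align}
F(\hat w)-F(w^*)&\ge\frac{\cosh^2(\theta/2)}{\cosh^2((T+\frac52)\theta)}\,\big(F(0)-F(w^*)\big)&&\text{if }\lambda>0,\label{eq:lb1}\\
F(\hat w)-F(w^*)&\ge\frac{\Delta\norm{w^*}^2}{8(T+3)^2}&&\text{if }\lambda=0.\label{eq:lb2}
\end{align}
\end{theorem}

To compare with (\ref{eq:AS}), use $\cosh(x+y)\le e^y\cosh x$ for $y\ge0$, and $F(0)-F(w^*)\ge\frac\lambda2\norm{w^*}^2$. Reaching error $\epsilon$ then takes at least
\[
\frac1{2\theta}\log\frac{\lambda\norm{w^*}^2}{2\epsilon}-2
\qquad\text{or}\qquad
\sqrt{\frac{\Delta_m}{8\epsilon}}\,\norm{w^*}-3
\]
rounds. Both coefficients exceed those in (\ref{eq:AS}), because $\frac1{2\theta}\ge\frac14\sqrt{\Delta_m/\lambda}$ and $\Delta_m\ge\delta(1-\lambda)$. When $\delta\ll\lambda$, our first coefficient is of order $1/\log(\lambda/\delta)$, while the one in (\ref{eq:AS}) is $O(\delta/\lambda)$. The proof in \cite{AS} does pass through the ratio $e^{-\theta}$ for $\Delta=\delta(1-\lambda)$ before relaxing it. The dependence on $m$, however, cannot come from their instance, which has only two distinct local functions.

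The full proof is in Appendix \ref{app:lower}. We start from a chain whose links are owned alternately by two groups of machines, so that a round advances one link. We take one copy of this chain for \emph{every} split of the machines into two equal groups. In the direct sum of these copies, any two machines are still fully opposed in some copy, and nothing is gained. We therefore let each machine act only on the \emph{average} of the copies in which it plays a given role. The minimizer is the same in all copies, so it is unaffected. But two given machines are opposed in only a fraction $\frac m{2(m-1)}$ of the copies, and averaging shrinks the distance between their Hessians by the square root of this fraction. This is the factor in (\ref{eq:Delta}).

\subsection{Upper Bound}

\begin{theorem}\label{thm:upper}
Let $m\ge2$, $\lambda\in[0,1)$, $\sigma>0$ and $\Delta=\min\{1-\lambda,2\sigma\}$. For every $T$ there is a $T$-round algorithm satisfying Assumption \ref{as:span}, in which every message is one vector, with the following guarantee for all $1$-smooth, $\lambda$-strongly convex quadratics satisfying (\ref{eq:var}):
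\begin{align*}
F(\hat w)-F(w^*)&\le\frac{F(0)-F(w^*)}{\cosh^2(T\theta)}&&\text{if $\lambda>0$ and $T$ is even},\\
F(\hat w)-F(w^*)&\le(1+o(1))\frac{\Delta\norm{w^*}^2}{8T^2}&&\text{if }\lambda=0.
\end{align*}
The $o(1)$ term depends only on $\sigma$ and $T$, and vanishes as $T\to\infty$.
\end{theorem}

For $\delta$-related functions the theorem applies with $\Delta=\Delta_m$. Together with Theorem \ref{thm:lower}, it gives the following.

\begin{corollary}\label{cor:exact}
Let $m$ be even and $d$ sufficiently large, and consider $\delta$-related quadratics under Assumption \ref{as:span}. If $\lambda>0$, the worst-case number $T^*$ of rounds needed for relative error $\epsilon$ satisfies
\[
\tau(\Delta_m,\epsilon)-\tfrac52\le T^*\le\tau(\Delta_m,\epsilon)+2 .
\]
If $\lambda=0$ and $\norm{w^*}\le R$, the number needed for error $\epsilon$ is $(1+o(1))R\sqrt{\Delta_m/(8\epsilon)}$ as $\epsilon\to0$.
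\end{corollary}

In particular, when $\delta<1-\lambda$ and $\epsilon$ is small, four machines need strictly more rounds than two.

Appendix \ref{app:upper} contains the proof. In the main case, the algorithm is the DANE iteration
\[
w\leftarrow w-s\,M\nabla F(w),\qquad M=\frac1m\sum_iH_i^{-1},
\]
with step sizes $s$ taken from the roots of a Chebyshev polynomial. A step takes two rounds. We show that the spectrum of $MH$ lies in $[1,\coth^2\theta]$, so a step contracts the distance to $w^*$ at the rate $e^{-2\theta}$. For comparison, preconditioning $\sigma$-centered functions by one machine gives condition number $1+2\sigma/\lambda$ \cite{DISCO,SPAG}. A step of that kind also takes two rounds in the present model, one for the gradients and one for the new point, and it contracts at the rate $e^{-\theta}$.

\section{Arbitrary Messages}

We now ask whether the exact count survives without Assumption \ref{as:span}. In a \emph{protocol}, the machines start with any shared randomness and any finite-dimensional entangled state, independent of the functions. In each round, every machine applies a quantum operation that may depend on its function, and sends registers of prescribed sizes to the others. At the end, machine $1$ performs a measurement and outputs a classical vector. The \emph{communication} is the total number of qubits sent, where a broadcast classical bit counts once. Classical randomized protocols are a special case.

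\begin{theorem}\label{thm:general}
There are numerical constants $c,C>0$ such that the following holds. Let $m$ be even, $\lambda\in[0,1)$, $\Delta\in(0,1-\lambda]$, $T\ge0$ and $\eta\in(0,\frac12]$. Put $k=T+2$ and $\ell=\log(k/\eta)$, and let $d\ge Ck^2\ell/\eta$. There is a distribution over $m$ quadratics on $\R^d$, which are $1$-smooth, $\lambda$-strongly convex, $\Delta$-related and $\frac\Delta2$-centered, such that every $T$-round protocol with communication at most
\[
\frac{c\,\eta^2d^2}{k^4\ell}
\]
satisfies (\ref{eq:lb1}) or (\ref{eq:lb2}), with the right side multiplied by $1-\eta$, with probability at least $1-e^{-c\eta d/k}$.
\end{theorem}

The exponent of $d$ cannot be increased, since a Hessian can be sent to high accuracy with $\tilde O(d^2)$ bits. The theorem loses only a factor $1-\eta$ in the error, so it again determines the number of rounds.

\begin{corollary}\label{cor:general}
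Fix an even $m$, $\lambda>0$, $\epsilon\in(0,1)$ and $B\ge1$. Normalize the linear terms so that $\norm b=1$ and $\norm{b_i}\le B$. Allow total communication $Q(d)$, where $Q(d)=\omega(d\log d)$ and $Q(d)=o(d^2)$. For large $d$, the number of rounds needed to reach relative error $\epsilon$ with probability $\frac12$, classically or quantumly, lies between $\tau(\Delta,\epsilon)-\frac52$ and $\tau(\Delta,\epsilon)+2$. Here $\Delta=\min\{1-\lambda,2\sigma\}$ for $\sigma$-centered functions, and $\Delta=\Delta_2$ for two $\delta$-related functions.
\end{corollary}

The proofs are in Appendix \ref{app:general}. We place an independent random $n\times n$ unitary $U_j$ on each link of the chain, so that the last block of $w^*$ is parallel to $U_k\cdots U_1x_0$. A message of more than $n$ bits can carry several columns of $U_j$. Hence some information about the $j$-th vector on the chain always leaks early, and we must show that it does not build up. We measure it by the factor by which it increases the chance of guessing a noisy copy of that vector. The main lemma shows that one more link multiplies this factor by only $e^{o(n)}$ when the communication is $o(n^2)$. A constant correlation with the last vector would need a factor $e^{\Omega(n)}$.

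\section{Summary and Open Questions}

Under the structural assumption of \cite{AS}, minimizing $\delta$-related quadratics on an even number $m$ of machines is as hard as Chebyshev iteration with condition number $1+\Delta_m/\lambda$, up to a few rounds. For two machines, and for centered similarity, no protocol with subquadratic communication does better.

We do not know whether arbitrary protocols need the full factor $\sqrt{2-2/m}$. By Theorems \ref{thm:upper} and \ref{thm:general}, their round complexity lies between $\tau(\Delta_2,\epsilon)$ and $\tau(\Delta_m,\epsilon)$, up to additive constants. By (\ref{eq:theta}) and the concavity of $\arcsinh$, these differ by a factor at most $2^{1/4}$. The obstacle is that hiding our $m$-machine instance gives the machines correlated inputs. It would also be interesting to find the exact rate for similar non-quadratic functions, and the best dependence on $T$ in the communication threshold of Theorem \ref{thm:general}.

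\appendix
\section{Proofs}

\subsection{Proof of Theorem \ref{thm:lower}}\label{app:lower}

We first analyze one chain, and then couple its copies. Put $k=T+2$, and let $e_0,\dots,e_k$ be the standard basis of $\R^{k+1}$. For $1\le j\le k$ let $f_j=(e_j-e_{j-1})/\sqrt2$. Define two orthogonal projections, and the Hessian of the chain, by
\begin{equation}\label{eq:chain}
P_1=\sum_{j\text{ odd}}f_jf_j^\top,\qquad
P_2=\sum_{j\text{ even}}f_jf_j^\top+\mathbf 1_{\{\lambda=0\}}\,e_0e_0^\top,\qquad
J=\lambda I+\frac\Delta2(P_1+P_2).
\end{equation}
The matrix $J$ is positive definite, also when $\lambda=0$. Put $g=J^{-1}e_0$. By Cauchy--Schwarz,
\begin{equation}\label{eq:last}
\norm z_J^2\ge z_k^2/(J^{-1})_{kk}\qquad\text{for all }z\in\R^{k+1}.
\end{equation}

\begin{lemma}\label{lem:chain}
The number $G=g_k^2/(2(J^{-1})_{kk})$ satisfies
\[
G=\frac{\cosh^2(\theta/2)}{\cosh^2((k+\frac12)\theta)}\cdot\frac{g_0}2\quad\text{if }\lambda>0,
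\qquad
G\ge\frac{\Delta\norm g^2}{8(k+1)^2}\quad\text{if }\lambda=0.
\]
\end{lemma}
\begin{proof}
Let $\lambda>0$. Rows $1,\dots,k$ of $Jg=e_0$ read $g_{j-1}+g_{j+1}=2g_j\cosh\theta$, with the convention $g_{k+1}=g_k$. So $g_j$ is proportional to $\cosh((k+\frac12-j)\theta)$. Reversing the coordinates preserves $J$, hence $(J^{-1})_{kk}=(J^{-1})_{00}=g_0$. Thus $G=\frac{g_0}2(g_k/g_0)^2$.

Let $\lambda=0$. Then $J$ maps the all-ones vector to $\frac\Delta2e_0$, and it maps $(j+\frac12)_{j=0}^k$ to $\frac\Delta4e_k$. Hence $g_k^2=\norm g^2/(k+1)$ and $(J^{-1})_{kk}=\frac4\Delta(k+\frac12)$.
\end{proof}

Let $\Omega$ be the set of $\omega\in\{-1,1\}^m$ with $\sum_i\omega_i=0$. Define unit vectors in $\R^\Omega$ by
\[
u(\omega)=\frac1{\sqrt{|\Omega|}},\qquad u_i(\omega)=\frac{\omega_i}{\sqrt{|\Omega|}},\qquad
p_i=\frac{u+u_i}{\sqrt2},\qquad q_i=\frac{u-u_i}{\sqrt2}.
\]
We have $u_i\perp u$ and $\sum_iu_i=0$. By symmetry $\inner{u_i,u_j}=-\frac1{m-1}$ for $i\ne j$, so $\norm{u_i-u_j}^2=\frac{2m}{m-1}$. The vectors $p_i$ and $q_i$ are supported on $\{\omega_i=1\}$ and $\{\omega_i=-1\}$ respectively. On $\R^{k+1}\otimes\R^\Omega$, give machine $i$ the linear term $b_i=e_0\otimes u$ and the Hessian
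\[
H_i=\lambda I+\frac\Delta2(I-S_i),\qquad S_i=(I-2P_1)\otimes p_ip_i^\top+(I-2P_2)\otimes q_iq_i^\top .
\]
On any remaining coordinates of $\R^d$, every machine has Hessian $I$ and no linear term. These coordinates can only add to the error, and we ignore them.

\begin{lemma}\label{lem:valid}
We have $\lambda I\preceq H_i\preceq I$ and $\norm{H_i-H_j}\le\delta$. Moreover $H\succ0$, and $H(z\otimes u)=Jz\otimes u$ for all $z$.
\end{lemma}
\begin{proof}
The matrices $I-2P_1$ and $I-2P_2$ are reflections, and $p_i\perp q_i$. So $\norm{S_i}\le1$, and the spectrum of $H_i$ lies in $[\lambda,\lambda+\Delta]\subseteq[\lambda,1]$.

Put $A=I-P_1-P_2$ and $B=P_2-P_1$. Then $(A\pm B)^2=I$, so $A^2+B^2=I$. Expanding $p_i$ and $q_i$ gives
\[
S_i=A\otimes(uu^\top+u_iu_i^\top)+B\otimes(uu_i^\top+u_iu^\top).
\]
For $i\ne j$ let $a=(u_i+u_j)/2$ and $c=(u_i-u_j)/2$. The vectors $u,a,c$ are pairwise orthogonal, and $\norm a\le1$. We have
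\[
S_i-S_j=2(X+X^\top),\qquad X=A\otimes ac^\top+B\otimes uc^\top .
\]
Since $X^2=0$, the ranges of $X$ and $X^\top$ are orthogonal, so $\norm{X+X^\top}=\norm X$. Also $X^\top X=(\norm a^2A^2+B^2)\otimes cc^\top$, so $\norm X\le\norm c$. Therefore
\[
\norm{H_i-H_j}\le\frac\Delta2\norm{u_i-u_j}=\frac\Delta{\sqrt{2-2/m}}\le\delta .
\]
Finally, the average of the $S_i$ is $A\otimes W$, where $W=uu^\top+\frac1m\sum_iu_iu_i^\top$ satisfies $0\preceq W\preceq I$ and $Wu=u$. Hence $H=J\otimes W+(\lambda+\frac\Delta2)I\otimes(I-W)$, which gives the last two claims.
\end{proof}

It follows that $w^*=g\otimes u$, that $\norm{w^*}=\norm g$, and that $F(0)-F(w^*)=g_0/2$. Call $j$ the \emph{level} of the coordinate $(j,\omega)$, and let $E_s$ be the span of the coordinates of level at most $s$.

\begin{lemma}\label{lem:progress}
If $W_i\subseteq E_s$ with $0\le s<k$, then all points that machine $i$ can add without communication lie in $E_{s+1}$.
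\end{lemma}
\begin{proof}
The entry of $H_i$ at $(j,\omega),(j',\omega')$ vanishes unless $\omega_i=\omega_i'$ and the levels $j,j'$ lie in the same diagonal block of $P_1$ (if $\omega_i=1$) or of $P_2$ (if $\omega_i=-1$). So $H_i$ is block diagonal, and each block lies within two consecutive levels. Let $E$ be the span of the blocks that meet a level at most $s$. Then $E_s\subseteq E\subseteq E_{s+1}$. The space $E$ contains $b_i$, and it is invariant under $H_i+D$ and its inverse for every diagonal $D$. Thus, as long as $W_i\subseteq E$, a new point satisfies $(\gamma I+\nu H_i)w\in E$, and therefore $w\in E$.
\end{proof}

A $T$-round algorithm has $T+1$ phases of local computation, and it starts in $E_0$. So $\hat w\in E_{k-1}$. Its orthogonal projection on $\R^{k+1}\otimes u$ is therefore $z\otimes u$ with $z_k=0$. This subspace is invariant under $H$ and contains $w^*$. By (\ref{eq:last}),
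\[
F(\hat w)-F(w^*)\ge\tfrac12\norm{z-g}_J^2\ge G,
\]
and Lemma \ref{lem:chain} gives the theorem.\qed

\subsection{Proof of Theorem \ref{thm:upper}}\label{app:upper}

The main step is the following bound on the DANE preconditioner. It needs no upper bound on the Hessians.

\begin{lemma}\label{lem:precond}
Suppose that $H_i\succeq\lambda I$ with $\lambda>0$, and that (\ref{eq:var}) holds. Let $M=\frac1m\sum_iH_i^{-1}$ and $\cosh\theta=1+\lambda/\sigma$. Then $(\tanh^2\theta)H\preceq M^{-1}\preceq H$.
\end{lemma}
\begin{proof}
Give $(\R^d)^m$ the inner product $\frac1m\sum_ix_i^\top y_i$, and let $\mathbf H$ act as $H_i$ on the $i$-th component. Take $X=(x,\dots,x)$ and $Y=(y_1,\dots,y_m)$ with $\sum_iy_i=0$. Put $c=|\inner{Y,\mathbf HX}|$. By (\ref{eq:var}),
\[
c=\Big|\frac1m\sum_iy_i^\top(H_i-H)x\Big|\le\sigma\norm X\norm Y .
\]
Since $X\perp Y$ and $\mathbf H-\lambda I\succeq0$, we also have $c\le\norm X_{\mathbf H-\lambda I}\norm Y_{\mathbf H-\lambda I}$. Add $\lambda/\sigma$ times the first inequality to the second, and apply Cauchy--Schwarz in $\R^2$:
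\[
c\cosh\theta\le\norm X_{\mathbf H-\lambda I}\norm Y_{\mathbf H-\lambda I}+\lambda\norm X\norm Y\le\norm X_{\mathbf H}\norm Y_{\mathbf H}.
\]
Expanding $\norm{X+Y}_{\mathbf H}^2$ and minimizing over the value of $\norm Y_{\mathbf H}$ gives $\norm{X+Y}_{\mathbf H}^2\ge(\tanh^2\theta)\norm X_{\mathbf H}^2$.

Given $x$, choose $r=M^{-1}x$ and $y_i=H_i^{-1}r-x$. Then $\sum_iy_i=0$, $\norm X_{\mathbf H}^2=x^\top Hx$ and $\norm{X+Y}_{\mathbf H}^2=x^\top M^{-1}x$. This proves the left inequality. Moreover, $\mathbf H(X+Y)=(r,\dots,r)$ is orthogonal to $Y$. So $\norm X_{\mathbf H}^2=\norm{X+Y}_{\mathbf H}^2+\norm Y_{\mathbf H}^2$, which proves the right one.
\end{proof}

A step $w\leftarrow w-sM\nabla F(w)$ takes two rounds: the machines broadcast $\nabla F_i(w)$, and then $H_i^{-1}\nabla F(w)$. It multiplies $w-w^*$ by $I-sMH$. Hence $k$ steps can multiply $w-w^*$ by $r(MH)$, for any real-rooted polynomial $r$ of degree $k$ with $r(0)=1$. A plain gradient step takes one round. All these operations satisfy Assumption \ref{as:span}. Let $C_k$ be the Chebyshev polynomial of the first kind.

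\paragraph{The case $\lambda>0$.}
We start at $0$. Suppose that $\Delta=2\sigma$, and put $\kappa=\coth^2\theta$. The matrix $MH$ is self-adjoint for $\norm\cdot_H$, and its spectrum lies in $[1,\kappa]$ by Lemma \ref{lem:precond}. Take $k=T/2$ and
\[
r(x)=C_k\Big(\frac{\kappa+1-2x}{\kappa-1}\Big)\Big/C_k\Big(\frac{\kappa+1}{\kappa-1}\Big).
\]
Since $\frac{\kappa+1}{\kappa-1}=\cosh2\theta$, we have $|r|\le1/\cosh(T\theta)$ on $[1,\kappa]$. So $\norm{\hat w-w^*}_H\le\norm{w^*}_H/\cosh(T\theta)$, as claimed. If instead $\Delta=1-\lambda$, we take $T$ plain gradient steps with the Chebyshev polynomial for $[\lambda,1]$. The bound is the same, because $\frac{1+\lambda}{1-\lambda}=\cosh\theta$.

\paragraph{The case $\lambda=0$.}
The polynomial $r_k(x)=(-1)^kC_{2k+1}(\sqrt x)/((2k+1)\sqrt x)$ has degree $k$ and real roots. It satisfies $r_k(0)=1$, and $x\,r_k(x)^2\le(2k+1)^{-2}$ on $[0,1]$. If $\Delta=1$, then $T$ plain gradient steps with $r_T$ give error at most $\norm{w^*}^2/(2(2T+1)^2)$, which suffices.

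Suppose that $\Delta=2\sigma$. Put $R=\norm{w^*}$ and $\mu=\sigma/T$. The functions $F_i+\frac\mu2\norm\cdot^2$ still satisfy (\ref{eq:var}). Lemma \ref{lem:precond} applies to them with $M=\frac1m\sum_i(H_i+\mu I)^{-1}$ and $\cosh\theta=1+1/T$, so that $\theta\ge T^{-1/2}$. The minimizer $w_\mu=(H+\mu I)^{-1}Hw^*$ of their average satisfies
\[
\norm{w_\mu}_{H+\mu I}\le R,\qquad\norm{w_\mu-w^*}_{H+\mu I}\le\sqrt\mu R .
\]
First run the preconditioned method above on these functions for $2\lceil T^{2/3}\rceil$ rounds. Its output $z$ satisfies
\[
\norm{z-w^*}_{H+\mu I}\le\big(\sqrt\mu+2e^{-2T^{1/6}}\big)R=(1+o(1))\sqrt\mu R .
\]
Use the remaining rounds for $k=(\frac12-o(1))T$ steps on $F$ itself, starting from $z$, with the same $M$. The matrix $MH$ is self-adjoint for $\norm\cdot_{M^{-1}}$, and its spectrum lies in $[0,\kappa]$, where
\[
\kappa=\coth^2\theta=\frac{(\mu+\sigma)^2}{\mu(\mu+2\sigma)}=(1+o(1))\frac\sigma{2\mu}.
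\]
Choose the steps so that $\hat w-w^*=r_k(MH/\kappa)(z-w^*)$. Since $M^{-1}\preceq H+\mu I$,
\[
\tfrac12\norm{\hat w-w^*}_H^2\le\frac{\kappa\norm{z-w^*}_{M^{-1}}^2}{2(2k+1)^2}\le(1+o(1))\frac{\sigma R^2}{4T^2}=(1+o(1))\frac{\Delta R^2}{8T^2}.\qquad\qed
\]

\subsection{Proof of Theorem \ref{thm:general} and Corollary \ref{cor:general}}\label{app:general}

We derive both statements from a two-party lower bound, which we prove afterwards. Let $x_0$ be the first standard basis vector of $\C^n$.

\begin{proposition}\label{prop:chase}
Let $k\ge2$, $\eta\in(0,\frac12]$, $\ell=\log(k/\eta)$ and $n\ge10^4k\ell/\eta$. There is a finitely supported distribution $\D$ on $\mathrm U(n)$ with the following property. Draw $U_1,\dots,U_k$ independently from $\D$, and put $x_j=U_j\cdots U_1x_0$. Alice gets the $U_j$ with $j$ odd, and Bob gets the others. They share entanglement and send $k$ messages in alternation, Bob first, with $Q\le10^{-7}\eta^2n^2/(k^2\ell)$ qubits in total. If the sender of the last message outputs $z\in\C^n$, then
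\[
\Pr\big(|\inner{z,x_k}|^2>\eta\norm z^2\big)\le e^{-\eta n/20}.
\]
\end{proposition}

\begin{proof}[Proof of Theorem \ref{thm:general}]
Put $n=\lfloor d/(2k+2)\rfloor\ge d/(6k)$. For suitable $c$ and $C$, the hypotheses on $n$ and $Q$ in the proposition hold. Identify $\R^{2n(k+1)}$ with $(\C^n)^{k+1}$, and treat the remaining coordinates as in Appendix \ref{app:lower}. Let $V$ be block diagonal with blocks $I,U_1,U_2U_1,\dots,U_k\cdots U_1$.

Alice simulates half of the machines, and Bob the other half. Machine $1$ goes to the sender of message $k$. With $P_1,P_2$ as in (\ref{eq:chain}), Alice's machines get the Hessian $\lambda I+\Delta V(P_1\otimes I)V^*$, and Bob's get $\lambda I+\Delta V(P_2\otimes I)V^*$. All get the linear term $e_0\otimes x_0$. The quadratic form of $V(f_jf_j^\top\otimes I)V^*$ is $\frac12\norm{w_j-U_jw_{j-1}}^2$, so each party can form its Hessian from its own input. A difference of two orthogonal projections has norm at most $1$, so the functions have the required properties. Also $H=V(J\otimes I)V^*$, which gives $w_j^*=g_jx_j$, $\norm{w^*}=\norm g$ and $F(0)-F(w^*)=g_0/2$.

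The $T$ rounds fit into $k$ alternating messages with no extra communication. Message $j$ contains what its sender's machines send to the other side in rounds $j-1$ and $j$, where only rounds $1,\dots,T$ count. The sender can compute this, having already received the other side's messages up to round $j-1$. Message $k$ is empty, and its sender can then produce $\hat w$. Apply the proposition to the last block $z=\hat w_k$. Except with probability $e^{-\eta n/20}$, we have $\norm{\hat w_k-g_kx_k}^2\ge(1-\eta)g_k^2$. Applying (\ref{eq:last}) coordinatewise to $V^*(\hat w-w^*)$ shows that the error is then at least $(1-\eta)G$. Lemma \ref{lem:chain} finishes the proof.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:general}]
Write $\tau=\tau(\Delta,\epsilon)$. If $T<\tau-\frac52$, then $(1-\eta)/\cosh^2((T+\frac52)\theta)>\epsilon$ for some fixed $\eta>0$. Theorem \ref{thm:general} then rules out $T$ rounds for large $d$. Conversely, Theorem \ref{thm:upper} with $T=2\lfloor\tau/2\rfloor+2$ gives a relative error bounded strictly below $\epsilon$. Its algorithm is an affine recursion whose length and operator norms are bounded independently of $d$. So the messages have bounded norm, and rounding each to Euclidean accuracy $\xi$ moves the output by $O(\xi)$. Since $F(0)-F(w^*)\ge\frac12$, a small constant $\xi$ suffices. This costs $O(d\log d)$ bits.
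\end{proof}

It remains to prove Proposition \ref{prop:chase}. We use four standard facts, all in finite dimension. For a vector $\Psi\in X\otimes Y$, we write $\Psi_X=\tr_Y\Psi\Psi^*$.
\begin{enumerate}[label=(F\arabic*),leftmargin=*]
\item For a finite family of operators $\rho_y\succeq0$, put $\Lk_y(\rho_y)=\min\{\tr\xi:\xi\succeq\rho_y\text{ for all }y\}$. By semidefinite duality \cite{KRS}, this equals the maximum of $\sum_y\tr(\Lambda_y\rho_y)$ over $\Lambda_y\succeq0$ with $\sum_y\Lambda_y=I$. It does not grow when one positive, trace-nonincreasing linear map is applied to all $\rho_y$.
\item For $\Psi\in X\otimes Y$ and $\Phi\in X\otimes Y'$, we have $\Psi_X\preceq a\Phi_X$ if and only if $\Psi=(I\otimes L)\Phi$ for some $L$ with $\norm L^2\le a$ \cite{Douglas}.
\item For $\xi_1,\xi_2\succeq0$ there is $\xi$ with $\xi\preceq2\xi_1$ and $\xi\preceq2\xi_2$, such that $\xi\succeq\rho$ whenever $0\preceq\rho\preceq\xi_1$ and $\rho\preceq\xi_2$. Indeed, take twice the parallel sum \cite{AT}, given by $\norm z_\xi^2=2\inf_{z_1+z_2=z}(\norm{z_1}_{\xi_1}^2+\norm{z_2}_{\xi_2}^2)$.
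\item The irreducible representations $\pi_\alpha$ of $\mathrm U(n)$ are indexed by nonincreasing $\alpha\in\mathbb Z^n$. The conjugate of $\pi_\alpha$ has index $(-\alpha_n,\dots,-\alpha_1)$. The components $\pi_\beta$ of $\pi_\alpha\otimes\Sym^t$ satisfy $\beta_1\ge\alpha_1\ge\dots\ge\beta_n\ge\alpha_n$ and $\sum_i(\beta_i-\alpha_i)=t$. The restriction of $\pi_\alpha$ to $\mathrm U(n-1)$ is the sum of the representations indexed by $\mu$ with $\alpha_i\ge\mu_i\ge\alpha_{i+1}$, each occurring once \cite{GW}.
\end{enumerate}

\paragraph{Parameters.}
Put
\[
t=\lceil32k^2/\eta\rceil\,n,\qquad p=\Big\lfloor\frac{10^{-4}\eta n}{k\ell}\Big\rfloor\ge1,\qquad N=\big(e^2(1+t/p)\big)^{4p}.
\]
By Carath\'eodory's theorem, some finitely supported distribution $\D$ agrees with Haar measure $dU$ on all polynomials of degree at most $4pt$ in the entries of $U$ and $\bar U$. Let $\V$ be the law of $Ux_0$ for $U\sim\D$. Put $D_s=\binom{n+s-1}s$. A uniform unit vector $y$ satisfies $\E|\inner{x,y}|^{2s}=1/D_s$ for every unit vector $x$. Hence so does $y\sim\V$, for $s\le t+1$. The kernel
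\[
K(x,y)=D_t|\inner{x,y}|^{2t}
\]
therefore satisfies $\E_{y\sim\V}K(x,y)=1$ and $\E_{U\sim\D}K(Uv,y)=\int K(Uv,y)\,dU=1$. Below, $y$ and $v$ range over the support of $\V$.

The next lemma says that limited quantum information about $U$ is of little help in guessing a noisy copy of $Uv$, for a fresh random $v$.

\begin{lemma}\label{lem:step}
Let $0\preceq\rho_U\preceq\omega$ for all $U$ in the support of $\D$. Then
\[
\E_{v\sim\V}\,\Lk_y\big(\E_{U\sim\D}K(Uv,y)\rho_U\big)\le N\,(\E_U\tr\rho_U)^{1-1/p}(\tr\omega)^{1/p}.
\]
\end{lemma}
\begin{proof}
For each $v$ choose optimal operators $\Lambda_{v,y}$ in (F1). Put
\[
W_v(x)=\sum_yK(x,y)\Lambda_{v,y},\qquad Z(U)=\E_vW_v(Uv)\succeq0 .
\]
Note that $\int W_v(Uv)\,dU=I$. The left side of the lemma equals $\E_U\tr(\rho_UZ(U))$. By H\"older's inequality for the spectral measures of the $Z(U)$, it is at most $(\E_U\tr\rho_U)^{1-1/p}(\tr(\omega\,\E_UZ^p))^{1/p}$. The entries of $Z^p$ have degree $2pt$, so it suffices to prove
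\begin{equation}\label{eq:moment}
\int Z(U)^p\,dU\preceq N^pI .
\end{equation}

\emph{The relevant representations.} Let $\mathcal R$ be the set of irreducible components of $(\Sym^t\otimes\overline{\Sym^t})^{\otimes j}$ for $0\le j\le p$. The entries of $Z^0,\dots,Z^p$ are linear combinations of their matrix coefficients. By (F4), tensoring with $\Sym^t$ adds at most one positive entry to an index, and at most $t$ to the sum of its positive entries. It adds nothing to the number or the total size of the negative entries. The conjugate behaves symmetrically. So the positive and the negative part of an index in $\mathcal R$ are both partitions with at most $p$ parts and size at most $pt$. By interlacing, the same holds for the components of their restrictions to $\mathrm U(n-1)$.

Let $N_0$ be the number of such partitions. Adding $(p,p-1,\dots,1)$ to one gives $p$ distinct positive integers with sum at most $p(t+p)$. Hence $N_0\le\binom{p(t+p)}p/p!\le(e^2(1+t/p))^p$. Thus $|\mathcal R|\le\sqrt N$, and each $\pi\in\mathcal R$ splits into at most $\sqrt N$ components over $\mathrm U(n-1)$.

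\emph{One representation.} Let $\pi\in\mathcal R$ have dimension $D$. Consider a vector-valued function $f(U)=\mathcal T(\pi(U))$, where $\mathcal T$ is linear. Define $\Gamma\succeq0$ on $\C^D$ by $\inner{b,\Gamma b}=\sum_a\norm{\mathcal T(ab^*)}^2$, where $a$ runs over an orthonormal basis. By Schur orthogonality, $\int\norm f^2dU=\tr\Gamma/D$.

Fix $v$. Its stabilizer is a conjugate of $\mathrm U(n-1)$, over which $\pi$ splits into inequivalent components $\mu$. Let $\Pi_\mu^v$ be their projections and $d_\mu$ their dimensions, and choose an orthonormal basis adapted to them. For $h$ in the stabilizer,
\[
f(Uh)=\sum_\mu\sum_{b,c\in\mu}\inner{c,\pi(h)b}\,\mathcal T(\pi(U)cb^*).
\]
Average over Haar-random $h$. For any $W\succeq0$, Schur orthogonality on the stabilizer gives
\[
\E_h\norm{f(Uh)}_W^2=\sum_\mu\frac1{d_\mu}\sum_{b,c\in\mu}\norm{\mathcal T(\pi(U)cb^*)}_W^2\le\sum_\mu\frac1{d_\mu}\sum_{b\in\mu}\sum_a\norm{\mathcal T(ab^*)}_W^2 .
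\]
In the inequality we extended the sum over $c$ to the whole basis, and used that this full sum does not depend on the orthonormal basis. Take $W=W_v(Uv)=W_v(Uhv)$ and integrate over $U$. By the invariance of Haar measure and $\int W_v(Uv)\,dU=I$,
\[
\int\inner{f(U),W_v(Uv)f(U)}\,dU\le\sum_\mu\frac{\tr(\Pi_\mu^v\Gamma)}{d_\mu}.
\]
If $v=U'x_0$, then $\Pi_\mu^v=\pi(U')\Pi_\mu^{x_0}\pi(U')^*$, a polynomial of degree at most $4pt$ in $U'$. So $\E_v\Pi_\mu^v=(d_\mu/D)I$ by Schur's lemma. Averaging over $v$ yields $\int\inner{f,Zf}\,dU\le\sqrt N\int\norm f^2dU$.

\emph{All representations.} Let $\mathcal F$ be the space of sums $f=\sum_{\pi\in\mathcal R}f_\pi$ of such functions. The summands are orthogonal in $L^2$. Since $Z\succeq0$,
\[
\int\inner{f,Zf}\,dU\le|\mathcal R|\sum_\pi\int\inner{f_\pi,Zf_\pi}\,dU\le N\int\norm f^2dU .
\]
Let $\tilde Z$ be multiplication by $Z$ followed by orthogonal projection on $\mathcal F$. Then $0\preceq\tilde Z\preceq NI$ on $\mathcal F$. For a constant function $\psi$, we have $Z^j\psi\in\mathcal F$ for all $j\le p$, so $Z^p\psi=\tilde Z^p\psi$. This gives (\ref{eq:moment}).
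\end{proof}

\paragraph{The noisy chain.}
For the analysis only, put $v_0=x_0$, and draw $v_j=y$ with probability $\V(y)K(U_jv_{j-1},y)$, for $j=1,\dots,k$ in turn. The joint law of the matrices and the vectors is
\[
\prod_{j=1}^k\D(U_j)\,\V(v_j)\,K(U_jv_{j-1},v_j).
\]
So $v_1,\dots,v_k$ are independent with law $\V$. Given $v_1,\dots,v_r$, the matrices are independent: $U_i$ has law $\D(U)K(Uv_{i-1},v_i)$ for $i\le r$, and law $\D$ for $i>r$.

By averaging we may fix any shared randomness. We may also assume that the initial state $\phi$ is pure, and that the operations before the final measurement are isometries. Let $\psi_j(\mathbf U)$ be the state right after message $j$ on input $\mathbf U=(U_1,\dots,U_k)$. Define the unit vectors
\[
\Psi_j^{v_1,\dots,v_r}=\sum_{\mathbf U}\sqrt{\Pr(\mathbf U\mid v_1,\dots,v_r)}\;|\mathbf U\rangle\otimes\psi_j(\mathbf U),
\]
where the register $|U_i\rangle$ belongs to the owner of $U_i$. Let $X_j$ comprise all registers of the sender of message $j$ right after that message, including its input registers. This party owns $U_{j+1}$ and does not own $U_j$. Its information about $v_j$ is measured by
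\[
a_j=\E_{v_1,\dots,v_{j-1}}\,\Lk_{v_j}\big((\Psi_j^{v_1,\dots,v_j})_{X_j}\big).
\]

\begin{lemma}\label{lem:induct}
We have $a_1=1$, and $a_{j+1}\le2N\,8^{Q/p}a_j$ for $1\le j<k$.
\end{lemma}
\begin{proof}
After the first message only Bob has acted. So Alice's register $|U_1\rangle$ is in a product with the rest, and only this register depends on $v_1$. Hence $a_1=1$.

Fix $j$ and $v_1,\dots,v_{j-1}$. Write $v=v_j$, $U=U_{j+1}$, $X=X_j$ and $\Psi^v=\Psi_j^{v_1,\dots,v_j}$. Let $Y$ comprise the other party's registers. Choose $\xi_1\succeq\Psi_X^v$ for all $v$, with the least possible trace $a\ge1$.

We first use the bound on communication. Expand every message in the computational basis, as in \cite{Kremer}. This writes $\psi_j(\mathbf U)$ as a sum of at most $2^Q$ terms $(A_h\otimes B_h)\phi$. Here $A_h$ is a contraction depending only on the input of the holder of $X$, and $B_h$ is a contraction depending only on the other input. The two inputs are conditionally independent, and $v$ affects only the law of $U_j$. Absorbing the input superpositions into the operators, we get
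\[
\Psi^v=\sum_h(\mathbf A_h\otimes\mathbf B_h^v)\phi,\qquad\mathbf A_h=\sum_U\sqrt{\D(U)}\,|U\rangle\otimes\mathbf A_h(U),
\]
where $\mathbf B_h^v$ and $\mathbf A_h(U)$ are contractions, and $\mathbf A_h$ does not depend on $v$. Put
\[
\Phi=\sum_h(\mathbf A_h\otimes I)\phi\otimes|h\rangle\in X\otimes Y'.
\]
Then $\Psi^v$ is obtained from $\Phi$ by the operator $\sum_h\mathbf B_h^v\otimes\langle h|$ on $Y'$, whose squared norm is at most $2^Q$. By (F2), $\Psi_X^v\preceq\xi_2:=2^Q\Phi_X$ for all $v$.

Write $\Phi=\sum_U\sqrt{\D(U)}|U\rangle\otimes\Phi(U)$. A sum of at most $2^Q$ vectors $\chi_h$ satisfies $(\sum\chi_h)(\sum\chi_h)^*\preceq2^Q\sum\chi_h\chi_h^*$. Hence, for every $U$,
\[
\Phi(U)_{Y'}\preceq\omega_0:=2^Q\,\phi_0\otimes I,\qquad\tr\omega_0\le4^Q,
\]
where $\phi_0$ is the initial reduced state of the holder of $Y$, and $I$ acts on the register $|h\rangle$.

Now combine the two bounds on $\Psi_X^v$. Take $\xi$ from (F3), and a vector $\Phi'\in X\otimes Y''$ with $\Phi'_X=\xi$. Since $\Psi_X^v\preceq\xi\preceq2^{Q+1}\Phi_X$, fact (F2) gives
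\[
\Phi'=(I\otimes R)\Phi,\quad\norm R^2\le2^{Q+1},\qquad\qquad\Psi^v=(I\otimes L_v)\Phi',\quad\norm{L_v}\le1 .
\]
Put $\rho_U=R\,\Phi(U)_{Y'}R^*$ and $\omega=R\omega_0R^*$. Then
\[
\rho_U\preceq\omega,\qquad\tr\omega\le2\cdot8^Q,\qquad\E_U\tr\rho_U=\tr\xi\le2a .
\]
Conditioning further on $v_{j+1}=y$ multiplies the branch $|U\rangle$ of $\Psi^v$ by $\sqrt{K(Uv,y)}$. So the reduced state on $Y$ becomes $L_v\big(\E_UK(Uv,y)\rho_U\big)L_v^*$. The holder of $Y$ then prepares and sends message $j+1$. This turns the state on $Y$ into the state on $X_{j+1}$ by a channel that does not depend on $v$ or $y$. By (F1) and Lemma \ref{lem:step},
\[
\E_v\Lk_y\big((\Psi_{j+1}^{v_1,\dots,v_{j-1},v,y})_{X_{j+1}}\big)\le N(2a)^{1-1/p}(2\cdot8^Q)^{1/p}\le2N\,8^{Q/p}a .
\]
Averaging over $v_1,\dots,v_{j-1}$ completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:chase}]
We first bound $a_k$. We have $\ell\ge1$, $p\ge10^{-4}\eta n/(2k\ell)$ and $t\le33k^2n/\eta$. Hence $1+t/p\le67\cdot10^4(k/\eta)^4$, which gives $\log(2N)\le80p\ell$. So $k\log(2N)\le\eta n/100$. The bound on $Q$ gives $kQ\log(8)/p\le\eta n/100$. By Lemma \ref{lem:induct}, $a_k\le e^{\eta n/50}$.

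Put $s=\lfloor\eta n/11\rfloor$. Since $D_s\ge(n/s)^s$, Markov's inequality shows that for every fixed $z$,
\[
\Pr_{y\sim\V}\big(|\inner{z,y}|^2>\tfrac\eta4\norm z^2\big)\le\Big(\frac{4s}{\eta n}\Big)^s\le e^{-s}.
\]
The output $z$ comes from a measurement on $X_k$. Given $v_1,\dots,v_{k-1}$, replace the state on $X_k$ by the operator of least trace that dominates it for all $v_k$. This can only increase probabilities, and it makes the outcome independent of $v_k$. Therefore
\[
\Pr\big(|\inner{z,v_k}|^2>\tfrac\eta4\norm z^2\big)\le a_ke^{-s}.
\]

Finally we compare $v_k$ with $x_k$, in the unitarily invariant pseudometric $\dist(x,y)=\min_{|\zeta|=1}\norm{x-\zeta y}$. For unit vectors, $\dist(x,y)^2\le2(1-|\inner{x,y}|^2)$. Given $\mathbf U$ and $v_{j-1}$,
\[
\E|\inner{U_jv_{j-1},v_j}|^2=\frac{D_t}{D_{t+1}}=\frac{t+1}{n+t}\ge1-\frac nt .
\]
By the triangle inequality, $\E[\dist(x_k,v_k)\mid\mathbf U]\le k\sqrt{2n/t}\le\sqrt\eta/4$. The output is independent of the $v_j$ given $\mathbf U$. So, given $\mathbf U$ and $z$, we have $\dist(x_k,v_k)\le\sqrt\eta/2$ with probability at least $\frac12$. On that event, $|\inner{z,x_k}|^2>\eta\norm z^2$ implies $|\inner{z,v_k}|^2>\frac\eta4\norm z^2$. Since $\eta n\ge10^4$, we conclude that
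\[
\Pr\big(|\inner{z,x_k}|^2>\eta\norm z^2\big)\le2e^{\eta n/50}\,e^{1-\eta n/11}\le e^{-\eta n/20}.\qedhere
\]
\end{proof}

\end{document}
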